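# Trust-region self-consistent field iterations on stretched hydrogen clusters: Perfect matchings and a threshold for fast convergence

Claude

*Autonomous unpublished manuscript*

The trust-region method of Francisco, Martínez, and Martínez tries the classical fixed-point step and falls back on a spectral projected gradient step. We ask where this combination converges when a molecule is pulled apart, and whether it can be faster than both of its ingredients. We consider closed shell restricted Hartree–Fock calculations on a fixed neutral hydrogen cluster dilated by a large factor $R$. In the complete basis, and in finite bases satisfying a one-atom assumption, the $1/R$ term of the ground state energy is given by a maximum-weight perfect matching of the nuclei. In such finite bases, every matching that is strictly optimal under exchanges of two bonds produces Aufbau local minimizers. Near them the fixed-point iteration is unstable, and the gradient steps alone may need order $R$ iterations to halve the energy error. Their combination needs only $O(\log R)$, provided that the lower safeguard of the spectral coefficient exceeds a threshold. In a minimal basis, under explicit conditions on the other parameters, the threshold is sharp: below it, an open set of initial points leads to rejection of every fixed-point step and to a rate $1-O(1/R)$.

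## I. INTRODUCTION

Stretched molecules are standard difficult cases for self-consistent field (SCF) algorithms. The gap between occupied and virtual levels is small, the fixed-point iteration oscillates, and different methods find different solutions.

Francisco, Martínez, and Martínez [1] introduced a global trust-region method (GTR) whose limit points are stationary, without the gap assumption of earlier analyses [2]. Each iteration begins with the fixed-point step. If the energy does not decrease enough, a projected gradient step is taken instead. On stretched carbon monoxide the fixed-point iteration always failed. GTR took 12 or 13 iterations in one basis and up to 384 in another, and the authors attributed the last count to repeated failure of the first trial.

These observations suggest a question. Is the first trial simply wasted on a stretched molecule, or can an unstable step and a slow step combine into a fast method?

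The available rate theory treats such steps separately. Levitt [3] proved convergence of gradient and level-shifting algorithms. Cancès, Kemlin, and Levitt [4] obtained the local rates of gradient descent and of damped SCF, and described the role of the gap. A recent cluster-wise iteration [5] also has rates controlled by spectral gaps. We know of no result in which switching between the two steps changes the order of the iteration count.

To answer the question one must first know the solutions. For $\mathrm H_2$, the incorrect dissociation limit of restricted Hartree–Fock (RHF) theory and its spurious $-1/(2R)$ tail are well known [6–8]. The limiting half-occupied atom is studied in Ref. 9, and multiple solutions for $\mathrm H_4$ have been explored numerically [10]. The closest mathematical result comes from magnetism. Rokhsar [11] proved that dimer coverings minimize the mean-field energy of large-$N$ antiferromagnets when the strongest bonds can cover the lattice; see also Ref. 12. A general molecular geometry does not have this property. We dispense with it by means of Edmonds' matching polytope [13].

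For a fixed neutral hydrogen cluster dilated by a large factor $R$, and under the assumption on the basis stated in Sec. II, we prove the following:

1. For every geometry, the $1/R$ term of the RHF ground state energy is given by a maximum-weight perfect matching. This includes the complete basis.
2. In a finite basis, every strictly 2-optimal matching gives Aufbau local minimizers.
3. Near these minimizers, GTR halves the energy error in $O(\log R)$ iterations if its parameter $\sigma_{\min}$ exceeds a threshold. Its gradient steps alone, and the fixed-point iteration with any constant damping and level shift, are slower by a factor of order at least $R/\log R$ in the worst case.
4. In a minimal basis the threshold is sharp, under conditions on the other parameters that the values used in Ref. 1 satisfy.

Section II defines the problem and the algorithm. The minimizers are described in Sec. III and the rates in Sec. IV. Section V evaluates the threshold for the STO-3G basis, and Sec. VI contains conclusions. The longer proofs are in the appendixes.

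## II. ALGORITHMIC OVERVIEW

### A. The problem

Fix $N\ge2$ and $n=2N$ distinct points $r_1,\dots,r_n\in\mathbb R^3$. Place protons at $Rr_1,\dots,Rr_n$ and write

$$\varepsilon=1/R,\qquad w_{ij}=1/|r_i-r_j|.$$

The orbitals are real and belong to the span of the translates to the nuclei of an atomic space $V$. In a *finite basis*, $V$ is finite dimensional and $e^{c|x|}V\subset H^1(\mathbb R^3)$ for some $c>0$. The basis is *minimal* if $\dim V=1$. In the *complete basis*, $V=H^1(\mathbb R^3)$.

Let $P$ be the projector on $N$ doubly occupied orbitals, and let $\rho(x)=P(x,x)$. The total energy is

$$\mathcal E_R(P)=\operatorname{tr}(-\nabla^2P)-\sum_i\int\frac{2\rho(x)\,dx}{|x-Rr_i|}+\iint\frac{2\rho(x)\rho(x')-P(x,x')^2}{|x-x'|}\,dx\,dx'+\varepsilon\sum_{i<j}w_{ij}.$$

Let $h=-\frac12\nabla^2-|x|^{-1}$, and let $D(f,g)=\iint f(x)g(x')|x-x'|^{-1}dx\,dx'$. We assume the following throughout.

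**Assumption A.** There is a normalized $\varphi\in V$ such that the compression to $V$ of
$$h_\varphi=h+\tfrac12\,\varphi^2*|x|^{-1}$$
has a simple, isolated lowest eigenvalue $\mu<0$, with eigenfunction $\varphi$.

We put
$$U=D(\varphi^2,\varphi^2),\qquad E_{\rm at}=\mu-U/4.$$

In a minimal basis the assumption says only that $\mu<0$. In a larger finite basis it can be tested by one atomic calculation.

It always holds in the complete basis. The Hartree equation of helium has a positive, normalized, exponentially decaying solution $\psi$ with a negative eigenvalue [14]. The function $\varphi(x)=2^{-3/2}\psi(x/2)$ is then a positive eigenfunction of $h_\varphi$, hence its ground state, and the essential spectrum starts at zero. In this case $E_{\rm at}$ is one eighth of the RHF energy of helium.

### B. The algorithm

GTR is invariant under changes of basis. We therefore take an orthonormal basis of $V$ beginning with $\varphi$ and orthonormalize its translates symmetrically. Then $P=XX^T$ with $X^TX=I$. The function $f(X)=\mathcal E_R(XX^T)$ has gradient $4FX$, where $F=F(P)$ is the Fock matrix.

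The following is Algorithm 5.1 of Ref. 1, with the strategy used in its experiments and without acceleration.

**Algorithm 2.1 (GTR).** Choose $\alpha\in(0,1/2)$ and $0<\sigma_{\min}\le\sigma_0\le\sigma_{\max}$. At iteration $k$, a trial point $X^+$ with predicted change $Q$ is accepted as $X^{k+1}$ if
$$f(X^+)\le f(X^k)+\alpha Q.\tag{1}$$

*Step 1 (fixed-point trial).* Let the columns of $X^+$ be the $N$ lowest eigenvectors of $F=F(P^k)$, and let $Q=2\operatorname{tr}F(P^+-P^k)$. If (1) holds, the iteration ends.

*Step 2 (spectral coefficient).* If $k\ge1$, let $\sigma_k$ be the point of $[\sigma_{\min},\sigma_{\max}]$ nearest to
$$\frac{\langle X^k-X^{k-1},\nabla f(X^k)-\nabla f(X^{k-1})\rangle}{\|X^k-X^{k-1}\|^2}.\tag{2}$$

*Step 3 (gradient trials).* For $t=0,1,2,4,\dots$, until (1) holds, let $X^+$ be the orthonormal polar factor of $X^k-4FX^k/[(1+t)\sigma_k]$, with
$$Q=4\langle X^+-X^k,FX^k\rangle+\tfrac12\sigma_k\|X^+-X^k\|^2.$$

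Matrix norms and inner products are those of Frobenius. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the geometry, on $V$, and on the parameters. They never depend on $R$ or $k$.

## III. THE MINIMIZERS AS PERFECT MATCHINGS

A matching $M$ is a set of disjoint pairs of nuclei, called edges. Its weight is $w(M)=\sum_{e\in M}w_e$. Let $w_*$ be the largest weight. Since all $w_{ij}$ are positive, every matching of weight $w_*$ is perfect, that is, it covers all nuclei.

Let $\varphi_i$ be the translate of $\varphi$ to nucleus $i$, orthonormalized as above in the finite case. For a perfect matching $M$ and signs $s_e=\pm1$, define
$$b_e=\frac{\varphi_i+s_e\varphi_j}{\sqrt2},\quad a_e=\frac{\varphi_i-s_e\varphi_j}{\sqrt2}\quad(e=\{i,j\}\in M),\qquad P_{M,s}=\sum_{e\in M}b_eb_e^T.$$

At leading order the energy forces each $\varphi_i$ to be half occupied. At order $1/R$, exchange rewards large off-diagonal elements of $P$. The next lemma limits how large they can be simultaneously.

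**Lemma 3.1.** *Let $W$ be a symmetric $n\times n$ matrix with eigenvalues in $[-1,1]$, and let $d^2=\sum_iW_{ii}^2$. Then $(W_{ij}^2)_{i<j}/(1+nd^2/2)$ is a convex combination of incidence vectors of matchings.*

*Proof.* By Edmonds' theorem [13], a nonnegative vector $x$ is such a combination if and only if $\sum_{j\ne i}x_{ij}\le1$ for every $i$, and
$$2\sum_{i<j,\ i,j\in S}x_{ij}\le|S|-1$$
for every set $S$ of odd size at least three. The first inequalities follow from $(W^2)_{ii}\le1$.

The principal submatrix indexed by $S$ has eigenvalues $\lambda_l\in[-1,1]$. Its trace $T$ satisfies $T^2\le nd^2$. We claim that
$$\sum_l\lambda_l^2\le|S|-1+T^2.$$
This is clear if $|T|\ge1$. Otherwise, maximize the convex function $\sum\lambda_l^2$ over the cube subject to $\sum\lambda_l=T$. At a maximizing vertex, $|S|-1$ coordinates equal $\pm1$, and their sum is even. The remaining coordinate differs from $T$ by an even integer of modulus less than two, so it equals $T$. This proves the claim. Consequently,
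$$2\sum_{i<j,\ i,j\in S}W_{ij}^2\le|S|-1+nd^2\le(|S|-1)(1+nd^2/2).\qquad\square$$

The first family of inequalities suffices under Rokhsar's hypothesis. The odd sets are what make arbitrary weights possible.

**Theorem 3.2.** *In a finite basis or in the complete basis, as $R\to\infty$,*
$$\inf\mathcal E_R=nE_{\rm at}-\frac{w_*}{2R}+O(R^{-2}).\tag{3}$$
*Suppose that only one matching $M$ has weight $w_*$. Then every $P$ with energy within $O(R^{-2})$ of the infimum satisfies $\|P-P_{M,s}\|=O(R^{-1/2})$ for some $s$.*

We call a perfect matching *strictly 2-optimal* if any two of its edges $\{i,j\}$, $\{i',j'\}$, with their ends labeled in any way, satisfy
$$w_{ij}+w_{i'j'}>w_{ii'}+w_{jj'}.$$

**Theorem 3.3.** *Let the basis be finite, let $M$ be strictly 2-optimal, and let $R$ be large. For each of the $2^N$ choices of $s$ there is a nondegenerate local minimizer $P_*=P_{M,s}+O(R^{-1})$, with*
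$$\mathcal E_R(P_*)=nE_{\rm at}-\frac{w(M)}{2R}+O(R^{-2}).$$
*It is an Aufbau Fock fixed point with gap $R^{-1}\min_{e\in M}w_e+O(R^{-2})$. If $M$ is the only matching of weight $w_*$, every global minimizer is one of these $2^N$ points.*

For example, both matchings formed by alternate sides of a regular hexagon are strictly 2-optimal. A small deformation preserves this property and makes their weights different. The lighter one then gives Aufbau local minimizers that lie above the ground state by order $1/R$.

On the other hand, Edmonds' algorithm [13] finds a matching of weight $w_*$ in polynomial time. Since GTR never increases the energy, starting it at the corresponding $P_{M,s}$ keeps every iterate within $O(R^{-2})$ of the global minimum.

## IV. CONVERGENCE NEAR A MATCHING

Fix a finite basis and a minimizer $P_*$ from Theorem 3.3. Let
$$\Delta_k=\mathcal E_R(P^k)-\mathcal E_R(P_*).$$

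There are two kinds of orbital rotation at $P_*$. The *soft* ones mix $b_e$ with $a_{e'}$ for $e'\ne e$. They change the pairing and have curvature of order $1/R$. The *stiff* ones polarize a bond or excite an atom, and have curvature of order one.

Let $\mathcal A_0$ be one quarter of the limiting Hessian, defined precisely in Eq. (B3), and let $\Lambda$ be its largest eigenvalue. The threshold is
$$\sigma_c=2\Lambda+4\mu.$$
In a minimal basis, $\Lambda=U$.

**Theorem 4.1.** *For all large $R$ the following hold.*

*(a) The Jacobian of the fixed-point iteration at $P_*$ has spectral radius at least $cR$. With any constant level shift $\ell\ge0$ and damping factor $\beta>0$, even depending on $R$, the spectral radius is at least $1-C/R$.*

*(b) If Step 1 of GTR is omitted, there are initial points arbitrarily close to $P_*$ for which $\Delta_k\ge\Delta_0/2$ for all $k\le cR$.*

*(c) Let $\sigma_{\min}>\sigma_c$. Then $P_*$ has a neighborhood, depending on $R$, from every point of which GTR satisfies*
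$$\Delta_{k+\lceil C\log R\rceil}\le\Delta_k/2\qquad\text{for all }k.$$
*The number of trials per iteration is bounded independently of $R$.*

The mechanism resembles a two-grid method [15]. The gradient step damps stiff errors but hardly moves soft ones. The fixed-point step reduces soft errors by a fixed factor, but amplifies bond polarization by a factor of order $R$. After $O(\log R)$ gradient steps, the stiff part of the gradient is so small that this amplification is harmless. Test (1) then accepts the fixed-point step.

Below the threshold, the spectral coefficient lengthens the gradient step whenever the stiff error becomes small. The longer step makes that error grow again.

**Theorem 4.2.** *Let the basis be minimal and let $\sigma_{\min}<\sigma_c=2U+4\mu$, so that*
$$u=\frac{4U}{\sigma_{\min}-4\mu}>2.$$
*Assume that $\alpha u^4\le1$, $\sigma_{\max}\ge4(U+\mu)$, and $\sigma_0\ne4(U+\mu)$. For all large $R$ there is an open set of initial points, with $P_*$ in its closure, from which GTR rejects every fixed-point trial and*
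$$\Delta_k\ge c\,(1-C/R)^k\Delta_0\qquad\text{for all }k.$$

## V. NUMERICAL VALUES FOR THE STO-3G BASIS

The standard STO-3G function for hydrogen has $\langle\varphi,h\varphi\rangle=-0.4666$ and $U=0.7746$ in atomic units [6]. Hence
$$\mu=-0.0793,\qquad\sigma_c\approx1.23,\qquad4(U+\mu)\approx2.78.$$

The experiments of Ref. 1 use $\sigma_{\min}=0.01$, $\sigma_0=0.5$, $\sigma_{\max}=100$, and $\alpha=10^{-4}$. These values give $u\approx9.47$ and $\alpha u^4\approx0.80$, so Theorem 4.2 applies. Replacing $\sigma_{\min}$ and $\sigma_0$ by $2$ puts the same algorithm under Theorem 4.1(c).

Thus, on these molecules, forbidding long gradient steps reduces the worst-case local cost of each digit of accuracy from at least order $R$ to $O(\log R)$. This is a consequence of the theorems; we have not run experiments.

## VI. CONCLUSIONS

For strongly stretched hydrogen clusters, the RHF ground state is governed by a matching problem. Near the minimizers associated with matchings, GTR can be much faster than either of its ingredients. Whether this happens depends on a parameter introduced only as a numerical safeguard.

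The rates are local and concern the unaccelerated algorithm, with the number of atoms fixed. Sharpness of $\sigma_c$ is proved only for minimal bases. We do not claim that every local minimizer comes from a matching. Molecules with heavier atoms, including the carbon monoxide example that motivated the question, are not covered.

## APPENDIX A: THE ENERGY AT LARGE DISTANCES

### 1. One atom

Let $0\le\gamma\le1$ be a finite-rank operator on $V$ with $\operatorname{tr}\gamma\le N$. Define
$$\mathcal E_{\rm at}(\gamma)=2\operatorname{tr}h\gamma+\iint\frac{2\rho_\gamma(x)\rho_\gamma(x')-\gamma(x,x')^2}{|x-x'|}\,dx\,dx',$$
$$q=2\operatorname{tr}\gamma-1,\qquad\eta=\operatorname{tr}\gamma-\langle\varphi,\gamma\varphi\rangle.$$

**Lemma A.1.** $\mathcal E_{\rm at}(\gamma)\ge E_{\rm at}+\mu q+c(q^2+\eta)$.

*Proof.* Put $\tilde\rho=\rho_\gamma-\varphi^2/2$. Since $\gamma(x,x')^2\le\rho_\gamma(x)\rho_\gamma(x')$, Assumption A gives
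$$\mathcal E_{\rm at}(\gamma)\ge2\operatorname{tr}h_\varphi\gamma-U/4+D(\tilde\rho,\tilde\rho)\ge E_{\rm at}+\mu q+c\eta+D(\tilde\rho,\tilde\rho).$$
The potential $v=\varphi^2*|x|^{-1}$ is bounded. Splitting $\gamma$ along $\varphi$ and its orthogonal complement gives
$$D(\tilde\rho,\varphi^2)=\operatorname{tr}v\gamma-U/2=Uq/2+O(\sqrt\eta).$$
Since $D(\tilde\rho,\varphi^2)^2\le U\,D(\tilde\rho,\tilde\rho)$, we obtain $q^2\le C[D(\tilde\rho,\tilde\rho)+\eta]$. $\square$

When $\gamma$ is a multiple of $\varphi\varphi^T$, direct calculation gives
$$\mathcal E_{\rm at}(\gamma)=E_{\rm at}+\mu q+Uq^2/4.\tag{A1}$$

### 2. Separation of the atoms

We define localizing operators $\chi_i$ below and put $P_{ij}=\chi_iP\chi_j$. Let $q_i,\eta_i$ be the above quantities for $P_{ii}$, translated to the origin. From now on $q=(q_i)$ and $\eta=\sum_i\eta_i$. Let $\nu=N-\sum_i\operatorname{tr}P_{ii}$, so that $\sum_iq_i=-2\nu$. Finally, let
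$$E_0(P)=\sum_i\mathcal E_{\rm at}(P_{ii}),\qquad E_1(P)=\sum_{i<j}w_{ij}\left(q_iq_j-2\|P_{ij}\|^2\right).$$

*Finite basis.* Let $\chi_i$ be the coordinate projector on the functions of atom $i$. Then $\nu=0$.

By exponential decay and Hardy's inequality, every integral containing a product of functions on different centers is exponentially small. So is the effect of orthonormalization. In each remaining interaction between centers $i\ne j$, the Coulomb kernel can be replaced by $\varepsilon w_{ij}$ with an error $O(\varepsilon^2)$. Therefore,
$$\mathcal E_R=E_0+\varepsilon E_1+\varepsilon^2E_2,\tag{A2}$$
where $E_2$ is a quadratic polynomial in $P$ whose coefficients are bounded in $R$.

*Complete basis.* Let $r_0=\frac14\min_{i\ne j}|r_i-r_j|$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one for $|x|\le r_0/2$ and zero for $|x|\ge r_0$, such that $\sqrt{1-\chi^2}$ is smooth. Put $\chi_i(x)=\chi(x/R-r_i)$ and $\chi_0^2=1-\sum_{i\ge1}\chi_i^2$. We claim that
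$$\mathcal E_R\ge E_0+\varepsilon E_1-C\varepsilon(\nu+\eta)-C\varepsilon^2.\tag{A3}$$

The IMS localization formula bounds the kinetic energy below by that of the $P_{ii}$, minus $C\varepsilon^2$. The outer density $\chi_0^2\rho$ has mass $\nu$, and its nuclear attraction is at least $-C\varepsilon\nu$.

The pair density $2\rho(x)\rho(x')-P(x,x')^2$ lies between $0$ and $2\rho(x)\rho(x')$. Multiply it by $1=\sum_{i,j\ge0}\chi_i^2(x)\chi_j^2(x')$ and discard the terms with an index zero. The terms with $i=j$ complete $E_0$. For $i\ne j$, on the supports of the cutoffs,
$$\left||x-x'|^{-1}-\varepsilon w_{ij}\right|\le C\varepsilon^2\left(|x-Rr_i|+|x'-Rr_j|\right).$$
This also applies to the nuclear attraction, with $x'=Rr_j$. Replacing these kernels by $\varepsilon w_{ij}$ and adding the nuclear repulsion produces $\varepsilon E_1$. The error is at most
$$C\varepsilon^2\sum_i\int|x-Rr_i|\,\chi_i^2\rho.$$
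Splitting $P_{ii}$ along $\varphi_i$ and its complement bounds the $i$th integral by $2\int|x|\varphi^2+2r_0R\eta_i$. This proves (A3).

### 3. Proof of Theorem 3.2

In either case the vectors $\chi_i\varphi_i$ are orthogonal and have norm at most one. Hence the matrix $p_{ij}=\langle\chi_i\varphi_i,P\chi_j\varphi_j\rangle$ satisfies $0\le p\le I$, and Lemma 3.1 applies to $W=2p-I$. Since $W_{ii}=q_i-2\eta_i$, we have $d^2\le C(|q|^2+\eta)$.

If $\pi_i$ is the projector on $\varphi_i$, then $\|(1-\pi_i)\chi_iP\|^2=\eta_i$. It follows that
$$\|P_{ij}\|^2\le W_{ij}^2/4+\eta_i+\eta_j\qquad(i\ne j).$$

Let $M$ have weight $w_*$, let $w'$ be the largest weight of any other matching, and put $\delta=(w_*-w')/N\ge0$. The inequality
$$\sum_{i<j}w_{ij}x_{ij}+\delta\sum_{e\in M}(1-x_e)\le w_*$$
holds for incidence vectors of matchings, and therefore for their convex combinations. Lemma 3.1 gives
$$\sum_{i<j}w_{ij}W_{ij}^2\le w_*+Cd^2-\delta\sum_{e\in M}(1-W_e^2).$$

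Now sum Lemma A.1 over the atoms and use $\mu\sum_iq_i=2|\mu|\nu$. For small $\varepsilon$, all terms $O(\varepsilon)(|q|^2+\eta)$ are absorbed, and
$$E_0+\varepsilon E_1\ge nE_{\rm at}-\frac{\varepsilon w_*}2+c(|q|^2+\eta+\nu)+\frac{\delta\varepsilon}2\sum_{e\in M}(1-W_e^2).\tag{A4}$$
With (A2) or (A3), this proves the lower bound in (3).

In a finite basis, the upper bound follows by evaluating (A2) at $P_{M,s}$. In the complete basis, use the upper bound for the minimal basis spanned by $\varphi$.

Finally, let $s_e$ be the sign of $W_e$. Since $\operatorname{tr}p=N-\nu-\eta$,
$$\|P-P_{M,s}\|^2=\nu+\eta+\sum_{e\in M}(1-|W_e|)\le\nu+\eta+\sum_{e\in M}(1-W_e^2).\tag{A5}$$
This is exact in a finite basis and holds up to exponentially small terms in the complete basis. If $\delta>0$ and the energy is within $O(\varepsilon^2)$ of the infimum, (A4) shows that the right side is $O(\varepsilon)$. $\square$

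## APPENDIX B: THE LOCAL MINIMIZERS

### 1. Coordinates

Order an orthonormal basis as follows: the $b_e$, the $a_e$, and the functions orthogonal to all $\varphi_i$. Let $P(Z)$ be the projector on the columns of $\binom IZ$. Then
$$P(Z)=P_{M,s}+\hat Z+\operatorname{diag}(-Z^TZ,ZZ^T)+O(\|Z\|^3),\qquad\hat Z=\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}.$$

Write $Z=y+z$. The soft part $z$ consists of the entries $(a_{e'},b_e)$ with $e'\ne e$, and the stiff part $y$ consists of the others. The atomic diagonal blocks of $\hat z$ vanish.

The two charges on an edge $e$ are $\pm2Z_{a_eb_e}+O(\|Z\|^2)$. The sum of squares of the remaining stiff entries is $\eta+O(\|Z\|^4)$. Thus, near zero,
$$|q|^2+\eta\ge c\|y\|^2-C\|Z\|^4.\tag{B1}$$

Suppose that a quadratic polynomial $E$ has Fock matrix $\frac12\nabla E=\operatorname{diag}(F_o,F_v)$ at $P(0)$, and has quadratic part $\mathcal Q$. Then
$$E(P(Z))=E(P(0))+2\langle Z,F_vZ-ZF_o\rangle+\mathcal Q(\hat Z)+O(\|Z\|^3).\tag{B2}$$

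### 2. The two leading terms

By Lemma A.1 and (B1), $E_0-nE_{\rm at}$ is nonnegative and at least $c\|y\|^2-C\|Z\|^4$. When $y=0$, (A1) shows that it equals $U|q|^2/4=O(\|z\|^4)$. Its Hessian at zero is therefore positive semidefinite, with kernel exactly the soft space. The Taylor expansion has the form
$$E_0(P(Z))=nE_{\rm at}+2\langle y,\mathcal A_0y\rangle+O(\|y\|\|Z\|^2+\|z\|^4),\tag{B3}$$
with $\mathcal A_0$ positive definite on the stiff space. We extend $\mathcal A_0$ by zero on the soft space. In a minimal basis, (A1) gives $\mathcal A_0y=Uy$.

The Fock matrix $F_0$ of $E_0$ at $P_{M,s}$ is block diagonal. Each atomic block is the compression of $h_\varphi+\frac12(J_\varphi-K_\varphi)$, where $J_\varphi,K_\varphi$ are the Coulomb and exchange operators of $\varphi$. Their difference is nonnegative and annihilates $\varphi$. So $F_0=\mu$ on the span of the $\varphi_i$, and $F_0\ge\mu+c$ on its complement.

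The Fock matrix of $E_1$ at $P_{M,s}$ is
$$F_1=\tfrac12\sum_{e\in M}w_e\,(a_ea_e^T-b_eb_e^T).$$
In particular, $P_{M,s}$ is stationary for $E_1$.

Let $\mathcal B_0,\mathcal B_1$ be the maps $Z\mapsto F_vZ-ZF_o$ associated with $F_0,F_1$. Both preserve the splitting $Z=y+z$. The map $\mathcal B_0$ is nonnegative and vanishes on all entries $(a_{e'},b_e)$, including $e'=e$. The map $\mathcal B_1$ is positive definite and multiplies such an entry by $(w_e+w_{e'})/2$.

Consider two edges $e=\{i,j\}$ and $e'=\{i',j'\}$. Absorb their signs in $\varphi_j,\varphi_{j'}$, and put $z_\pm=(Z_{a_{e'}b_e}\pm Z_{a_eb_{e'}})/\sqrt2$. Then
$$\hat z_{ii'}=-\hat z_{jj'}=z_+/\sqrt2,\qquad\hat z_{ji'}=-\hat z_{ij'}=z_-/\sqrt2.$$
By (B2), the second-order term of $E_1(P(z))$ is
$$2\langle z,\mathcal A_1z\rangle=\sum_{\{e,e'\}}\left[(w_e+w_{e'}-w_{ii'}-w_{jj'})z_+^2+(w_e+w_{e'}-w_{ij'}-w_{ji'})z_-^2\right].$$
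Strict 2-optimality therefore gives
$$0<\mathcal A_1\le\mathcal B_1\quad\text{on the soft space}.\tag{B4}$$

### 3. Proof of Theorem 3.3

Set $y=\varepsilon^{3/2}y'$ and $z=\varepsilon z'$. By (A2) and the preceding expansions,
$$\varepsilon^{-3}\left[\mathcal E_R(P(Z))-\mathcal E_R(P(0))\right]=2\langle y',\mathcal A_0y'\rangle+2\langle z',\mathcal A_1z'\rangle+\langle l_R,z'\rangle+O(\sqrt\varepsilon).$$
Here $l_R$ is bounded, and the remainder estimate holds in $C^2$ on bounded sets.

On any sufficiently large fixed ball, and for large $R$, this function is strongly convex and has an interior minimizer. That minimizer defines $P_*=P(y_*+z_*)$, and its energy is as stated. Stationarity with respect to $y$ reads $4\mathcal A_0y_*=O(\varepsilon^2)$. Hence
$$y_*=O(\varepsilon^2),\qquad z_*=O(\varepsilon).$$

Write $P_*=e^\Xi P_{M,s}e^{-\Xi}$, where $\Xi$ is skew symmetric and off-diagonal, with lower block $z_*+O(\varepsilon^2)$. The atomic diagonal blocks of $P_*-P_{M,s}$ are $O(\varepsilon^2)$. The Fock matrix of $E_0$ depends only on these blocks, and the soft part of $\Xi$ commutes with $F_0$. Therefore,
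$$e^{-\Xi}F(P_*)e^\Xi=F_0+\varepsilon F_1+O(\varepsilon^2).\tag{B5}$$
The occupied levels are $\mu-\varepsilon w_e/2+O(\varepsilon^2)$. The virtual levels are $\mu+\varepsilon w_e/2+O(\varepsilon^2)$, or else at least $\mu+c$. This proves the Aufbau property and the formula for the gap.

Suppose now that $M$ is the only matching of weight $w_*$. Let $P$ be a global minimizer, choose $s$ as in (A5), and put $r=\|P-P_{M,s}\|$. Compare the energies of $P$ and $P_{M,s}$ using (A4), (A5), and the Lipschitz bound for $E_2$. This gives
$$c(|q|^2+\eta)+c\varepsilon r^2\le C\varepsilon^2r.$$
So $r=O(\varepsilon)$ and $|q|^2+\eta=O(\varepsilon^3)$. By (B1), $y=O(\varepsilon^{3/2})$. Thus $P$ lies in a fixed ball of the rescaled variables, where the minimizer is unique. $\square$

### 4. The operators at the minimizer

From now on, $Z=y+z$ denotes coordinates in the basis rotated by $e^\Xi$, so that $P(0)=P_*$. Write the matrix (B5) as $\operatorname{diag}(F_o,F_v)$, and define symmetric operators $\mathcal A,\mathcal B$ by
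$$\mathcal BZ=F_vZ-ZF_o,\qquad\mathcal E_R(P(Z))=\mathcal E_R(P_*)+2\langle Z,\mathcal AZ\rangle+O(\|Z\|^3).$$

**Lemma B.1.** *We have $F_o=\mu I+O(\varepsilon)$, and*
$$\mathcal B=\mathcal B_0+\varepsilon\mathcal B_1+O(\varepsilon^2),\qquad\mathcal A=\mathcal A_0+O(\varepsilon),$$
$$\langle Z,\mathcal AZ\rangle=(1+O(\sqrt\varepsilon))\left(\langle y,\mathcal A_0y\rangle+\varepsilon\langle z,\mathcal A_1z\rangle\right).\tag{B6}$$
*In particular, $c\varepsilon I\le\mathcal B\le C\mathcal A$.*

*Proof.* The first three expansions follow from (A2), (B2), and (B5).

For soft $z$, the atomic diagonal blocks of $e^\Xi\hat ze^{-\Xi}$ are $O(\varepsilon\|z\|)$. The quadratic part of $E_0$ therefore contributes only $O(\varepsilon^2\|z\|^2)$ to (B2). Hence
$$\langle z,\mathcal Az\rangle=\varepsilon\langle z,\mathcal A_1z\rangle+O(\varepsilon^2\|z\|^2).$$
The mixed term is bounded by $C\varepsilon\|y\|\|z\|\le C\sqrt\varepsilon(\|y\|^2+\varepsilon\|z\|^2)$. This proves (B6).

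The last assertion follows from $\mathcal B_0\ge0$, $\mathcal B_1>0$, and $\langle Z,\mathcal BZ\rangle\le C(\|y\|^2+\varepsilon\|z\|^2)$. $\square$

## APPENDIX C: CONVERGENCE RATES

Put $g=\mathcal AZ$, with stiff and soft parts $g_y,g_z$. For each large $R$ we work in a small component of a sublevel set containing $P_*$. The symbol $O_R$ allows constants depending on $R$.

Trial steps are $O_R(\|Z\|)$ and accepted steps decrease the energy, so the iterates remain in this set. We take it small enough that all $O_R$ remainders are absorbed in the relative errors $O(\varepsilon)$ below. Inverting (B6), the energy error $\Delta$ satisfies
$$c\left(\|g_y\|^2+\|g_z\|^2/\varepsilon\right)\le\Delta\le C\left(\|g_y\|^2+\|g_z\|^2/\varepsilon\right).\tag{C1}$$

### 1. The fixed-point trial

By (B2), first-order perturbation theory gives the linearization used in Ref. 4:
$$Z^+=Z-v+O_R(\|Z\|^2),\qquad v=\mathcal B^{-1}g.$$
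Up to $O_R(\|Z\|^3)$, the predicted and actual changes are
$$Q=-2\langle g,v\rangle,\qquad\Delta^+-\Delta=-4\langle g,v\rangle+2\langle v,\mathcal Av\rangle.$$
Test (1) therefore compares $\langle v,\mathcal Av\rangle$ with $(2-\alpha)\langle g,v\rangle$.

**Lemma C.1.** *There is $c_0>0$ such that the fixed-point trial is accepted whenever $\|g_y\|\le c_0\sqrt\varepsilon\|g\|$. Every accepted fixed-point trial satisfies $\Delta^+\le(1-c)\Delta$.*

*Proof.* Lemma B.1 gives $\mathcal B^{-1}=(\mathcal B_0+\varepsilon\mathcal B_1)^{-1}+O(1)$. Under the hypothesis on $g_y$,
$$\Gamma:=\langle g_z,(\varepsilon\mathcal B_1)^{-1}g_z\rangle\ge c\|g\|^2/\varepsilon,$$
$$v_z=(\varepsilon\mathcal B_1)^{-1}g_z+O(\|g\|),\qquad\|v_y\|\le C(c_0\varepsilon^{-1/2}+1)\|g\|.$$
By (B4) and (B6),
$$\langle v,\mathcal Av\rangle\le(1+Cc_0^2+O(\sqrt\varepsilon))\Gamma,\qquad\langle g,v\rangle\ge(1-O(\varepsilon))\Gamma.$$
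Since $2-\alpha>3/2$, the trial is accepted when $c_0$ is small.

Any accepted trial lowers the energy by at least $\alpha\langle g,\mathcal B^{-1}g\rangle$. This is at least $c\langle g,\mathcal A^{-1}g\rangle$, hence at least $c\Delta$. $\square$

### 2. The gradient trials

The effective length of a trial in Step 3 is
$$\tau=\frac1{(1+t)\sigma_k/4-\mu}.$$
Since $\mu<0$, consecutive trials reduce $\tau$ by a factor of at most two. Define
$$\tau_{\max}=\frac1{\sigma_{\min}/4-\mu},\qquad\tau_{\min}=\min\left\{\frac1{\sigma_{\max}/4-\mu},\frac1{2\Lambda}\right\}.$$

**Lemma C.2.** *Every gradient trial has $\tau\in[\tau_{\min},\tau_{\max}]$ and satisfies*
$$Z^+-Z=-\tau g+O(\varepsilon\|g\|),\qquad g^+=(I-\tau\mathcal A_0)g+O(\varepsilon\|g\|).\tag{C2}$$
*It is accepted if*
$$\tau\langle g,\mathcal A_0g\rangle\le[2(1-\alpha)-C\varepsilon]\|g\|^2.\tag{C3}$$
*After an accepted gradient trial, the next quotient (2) equals*
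$$4\mu+4\langle g,\mathcal A_0g\rangle/\|g\|^2+O(\varepsilon).\tag{C4}$$

*Proof.* First suppose that $\tau\ge\tau_{\min}$. Step 3 and the quotient (2) respect a common right multiplication of the iterates by an orthogonal matrix. We may therefore take $X=\binom IZ(I+Z^TZ)^{-1/2}$.

Put $L=X^TFX$ and $G=FX-XL$. Then $X^TG=0$, $L=F_o+O_R(\|Z\|)$, and $G=\binom0g+O_R(\|Z\|^2)$.

With $r=(1+t)\sigma_k/4$, the trial is the polar factor of $X(rI-L)-G$. The matrix $rI-L$ is positive definite, so
$$\delta X:=X^+-X=-G(rI-L)^{-1}+O_R(\|Z\|^2).$$
Since $(rI-F_o)^{-1}=\tau I+O(\varepsilon)$, this proves (C2). The actual change is
$$\Delta^+-\Delta=-4\tau\|g\|^2+2\tau^2\langle g,\mathcal A_0g\rangle+O(\varepsilon\|g\|^2).$$

Orthonormality gives $X^T\delta X+\delta X^TX=-\delta X^T\delta X$. As $L$ is negative definite,
$$Q=4\langle\delta X,G\rangle+\operatorname{tr}\left[\delta X^T\delta X\left(\tfrac12\sigma_kI-2L\right)\right]\ge-4\tau\|g\|^2-C\varepsilon\|g\|^2.$$
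This proves (C3). Since $2(1-\alpha)>1$, a trial with $\tau\le1/\Lambda$ is accepted. Hence no length below $\tau_{\min}$ is ever tried.

Finally, put $\delta Z=Z^+-Z$. Differentiating $4F(XX^T)X$ and using (B2), the numerator of (2) is
$$4\langle\delta Z,\mathcal A\,\delta Z\rangle+4\langle\delta Z,\delta Z\,F_o\rangle+O_R(\|Z\|^3).$$
Together with (C2), this gives (C4). $\square$

### 3. Proof of Theorem 4.1

(a) A level shift replaces $F$ by $F+\ell(I-P)$, and damping multiplies the step by $\beta$. The Jacobian is $I-\beta(\mathcal B+\ell)^{-1}\mathcal A$.

Consider the quotient $\langle Z,\mathcal AZ\rangle/\langle Z,(\mathcal B+\ell)Z\rangle$. On an entry $(a_e,b_e)$ it is at least $c/(\varepsilon+\ell)$. On a soft entry it is at most $C\varepsilon/(\varepsilon+\ell)$. The first bound proves the assertion for $\ell=0$, $\beta=1$. The two together show that the extreme eigenvalues of $\beta(\mathcal B+\ell)^{-1}\mathcal A$ have ratio at least $cR$. If the largest is at most two, the smallest is at most $C/R$. Otherwise the spectral radius of the Jacobian exceeds one.

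(b) Start at a small nonzero $Z^0=z^0$. Monotonicity of the energy and (B6) give $\|Z^k\|\le C\|z^0\|$ for all $k$. Since $\|g_z\|\le C\varepsilon\|Z\|$, Eq. (C2) gives
$$\|z^k-z^0\|\le Ck\varepsilon\|z^0\|.$$
By (B6) again, $\Delta_k\ge\Delta_0/2$ for $k\le cR$.

(c) The condition $\sigma_{\min}>\sigma_c$ is equivalent to $\tau_{\max}\Lambda<2$. Thus $I-\tau\mathcal A_0$ contracts the stiff space by a factor at most $\theta<1$, uniformly for $\tau\in[\tau_{\min},\tau_{\max}]$.

If the fixed-point trial is rejected, Lemma C.1 gives $\|g\|\le\|g_y\|/(c_0\sqrt\varepsilon)$. By (C2),
$$\|g_y^+\|\le(\theta+C\sqrt\varepsilon)\|g_y\|\le\theta_1\|g_y\|,\qquad\theta_1=(1+\theta)/2.$$
If it is rejected at iterations $k,\dots,k+j$, then (C1) yields
$$\Delta_{k+j}\le C\varepsilon^{-2}\|g_y^{k+j}\|^2\le C\varepsilon^{-2}\theta_1^{2j}\Delta_k.$$
This is at most $\Delta_k/2$ for some $j=O(\log R)$.

If instead one of these trials is accepted, Lemma C.1 reduces the error by the factor $1-c$. In both cases, $O(\log R)$ iterations reduce the error by a fixed factor. A bounded number of such blocks halves it. The bound on the number of trials follows from $\tau\ge\tau_{\min}$. $\square$

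### 4. Proof of Theorem 4.2

Now $\mathcal A_0g=Ug_y$ and $\mathcal B_0=0$. Define
$$\xi_k=\frac{\|g_y^k\|}{\|g_z^k\|},\qquad\omega_k=\frac{\xi_k^2}{1+\xi_k^2}.$$
We shall trap $\xi_k$ in an interval $[\xi_-,\xi_+]\subset(0,\infty)$ independent of $R$.

In any such interval, $v=\mathcal B^{-1}g$ satisfies $\|v_y\|\ge c\|g\|/\varepsilon$. Hence $\langle v,\mathcal Av\rangle\ge c\|g\|^2/\varepsilon^2$, whereas $\langle g,v\rangle\le C\|g\|^2/\varepsilon$. The fixed-point trial is therefore rejected for large $R$.

Let $\lambda_k=U\tau_k$, where $\tau_k$ is the accepted gradient length. By (C2),
$$\xi_{k+1}=|1-\lambda_k|\,\xi_k+O(\varepsilon).\tag{C5}$$

For $k\ge1$, Eq. (C4) and $\sigma_{\max}\ge4(U+\mu)$ show that the first gradient trial has $U\tau=\min\{u,1/\omega_{k-1}\}+O(\varepsilon)$. By (C3), a rejected trial has $U\tau\ge2(1-\alpha)/\omega_k-O(\varepsilon)$, and the next trial is at least half as long. Thus
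$$\min\left\{u,\frac1{\omega_{k-1}},\frac{1-\alpha}{\omega_k}\right\}-O(\varepsilon)\le\lambda_k\le\min\left\{u,\frac1{\omega_{k-1}}\right\}+O(\varepsilon).\tag{C6}$$
Without safeguards, this reduces to a two-term recurrence of the kind found by Barzilai and Borwein [16].

Since $1+(u-1)^4<u^4\le1/\alpha$, we may choose $\kappa>1$ such that
$$\xi_+=\kappa^3(u-1)^2\quad\text{satisfies}\quad\alpha(1+\xi_+^2)<1.$$
Then
$$\vartheta=\tfrac12\min\left\{1,\ (1-\alpha)(1+\xi_+^{-2})-1\right\}>0.$$
Put $\lambda_0=4U/(\sigma_0-4\mu)$. By hypothesis, $\lambda_0\le u$ and $\lambda_0\ne1$. Define
$$\zeta=\frac1{4u},\qquad\xi_-=\min\left\{\frac{\vartheta^2}2,\ \frac\zeta2,\ \frac{|1-\lambda_0|\zeta}4\right\}.$$

Suppose that $k\ge1$, that $\xi_{k-1},\xi_k\in[\xi_-,\xi_+]$, and that $R$ is large. Equations (C5) and (C6) imply:

1. $\vartheta\le\xi_{k+1}/\xi_k\le\kappa(u-1)$.
2. If $\xi_{k-1}\ge\kappa$, then $\xi_{k+1}\le\xi_k$, because $0<\lambda_k-1\le\kappa^{-2}+O(\varepsilon)$.
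3. If $\xi_{k-1},\xi_k\le1/2$, then $\xi_{k+1}\ge\xi_k$, because $\min\{u,5(1-\alpha)\}>2$.

Take any initial point sufficiently close to $P_*$ with $\zeta/2<\xi_0<\zeta$. These points form an open set with $P_*$ in its closure. By (C3), the first gradient trial is accepted, and it has the value $\lambda_0$ just defined. By (C5), $\xi_1\in[\xi_-,1/2]$. Properties 1 and 3 then give $\xi_2\in[\xi_-,\xi_+]$.

We continue by induction for $k\ge2$. If $\xi_{k+1}>\xi_k$, property 2 gives $\xi_{k-1}<\kappa$, and property 1, used twice, gives $\xi_{k+1}\le\xi_+$. If $\xi_{k+1}<\xi_k$, property 3 gives $\max\{\xi_{k-1},\xi_k\}>1/2$, and property 1 gives $\xi_{k+1}\ge\vartheta^2/2$.

Hence $\xi_k\in[\xi_-,\xi_+]$ for all $k$, and every fixed-point trial is rejected. Finally, (C2) gives $\|g_z^{k+1}\|\ge(1-C\varepsilon)\|g_z^k\|$. By (C1), $\Delta_k$ is comparable to $\|g_z^k\|^2/\varepsilon$, which proves the stated bound. $\square$

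---

[1] J. B. Francisco, J. M. Martínez, and L. Martínez, J. Chem. Phys. **121**, 10863 (2004).

[2] E. Cancès and C. Le Bris, Math. Modell. Numer. Anal. **34**, 749 (2000).

[3] A. Levitt, ESAIM: Math. Modell. Numer. Anal. **46**, 1321 (2012).

[4] E. Cancès, G. Kemlin, and A. Levitt, SIAM J. Matrix Anal. Appl. **42**, 243 (2021).

[5] *A cluster-wise self-consistent field algorithm for the manifold optimization problem*, arXiv:2612.26311 (2026).

[6] A. Szabo and N. S. Ostlund, *Modern Quantum Chemistry* (McGraw-Hill, New York, 1989).

[7] K. J. H. Giesbertz, arXiv:2010.10243 (2020).

[8] M.-S. Dupuy and K. Thicke, arXiv:2210.04593 (2022).

[9] H. G. A. Burton, C. Marut, T. J. Daas, P. Gori-Giorgi, and P.-F. Loos, arXiv:2105.07506 (2021).

[10] H. G. A. Burton and D. J. Wales, J. Chem. Theory Comput. **17**, 151 (2021).

[11] D. S. Rokhsar, Phys. Rev. B **42**, 2526 (1990).

[12] M. Hermele and V. Gurarie, arXiv:1108.3862 (2011).

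[13] J. Edmonds, J. Res. Natl. Bur. Stand. **69B**, 125 (1965).

[14] M. Reeken, J. Math. Phys. **11**, 2505 (1970); E. H. Lieb and B. Simon, Commun. Math. Phys. **53**, 185 (1977).

[15] W. Hackbusch, *Multi-Grid Methods and Applications* (Springer, Berlin, 1985).

[16] J. Barzilai and J. M. Borwein, IMA J. Numer. Anal. **8**, 141 (1988).
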